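# A Linear Memory Law for Bundle EXTRA with Low-Rank Quadratics and General Mixing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bundle EXTRA lets each agent keep $m$ past cutting planes. In experiments it tolerates longer steps as $m$ grows, but its known guarantee does not depend on $m$. We determine the worst-case order of this gain for $L$-smooth convex quadratics whose local Hessians have rank at most a fixed $\eta$. For one agent in dimension one, the step-size threshold is exactly $2^{m+1}/L$. A network can destroy this exponential gain: we construct scalar problems on which the method fails for every step-size above $C(m+1)/L$. The mixing matrices satisfy the assumptions of bundle EXTRA, which permit negative entries. Conversely, every step-size up to $c_\eta(m+1)/L$ gives linear convergence, in every dimension and on every network. For fixed $\eta$, memory thus divides the condition-number term in the complexity by $m+1$, down to the accelerated order.

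## I. INTRODUCTION

In decentralized optimization, agents minimize a sum of private functions by exchanging messages along the edges of a graph. EXTRA [2] solves this problem exactly with a constant step-size. Its sharp step-size bound is known and never exceeds $2/L$ [3]. For strongly convex local functions, its complexity is $O((\kappa+1/\gamma)\log(1/\epsilon))$, where $\kappa$ is the condition number and $\gamma$ is the spectral gap [4].

Liu, Zheng, Li, Xu, and Wu [1] replaced the linearization in EXTRA by a bundle model. They proved that the KKT residuals are summable when $\alpha\le\lambda_{\min}(\tilde W)/L$, a condition that is the same for every model. Their least-squares experiments, in which each agent holds six samples in dimension 100, suggest more: the stable range widens with the number $m$ of stored cuts.

Related multi-cut methods [5]–[7] are also analyzed with gradient-type step-size restrictions. Classical bundle methods allow long steps but rely on null steps [8], [9], which bundle EXTRA does not take. Step-size robustness of stochastic model-based methods is studied in [10], [11]. To our knowledge, no earlier work determines how the stable range of a decentralized bundle method depends on its memory.

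We answer this question for the sliding-window model tested in [1], on convex quadratics of local rank at most $\eta$. Our contributions are the following.

1. For one agent in dimension one, the method converges exactly when $\alpha L<2^{m+1}$.
2. On networks it can fail whenever $\alpha L\ge C(m+1)$, already in dimension one and from the prescribed initialization. The example uses the full class of mixing matrices in [1], where entries may be negative.
3. The linear order is attained: $\alpha L\le 9^{-\eta}(m+1)/2560$ guarantees linear convergence. For fixed $\eta$, a suitable step-size gives the complexity
$$O\Big(\Big(\frac{\kappa}{m+1}+\sqrt{\frac\kappa\gamma}+\frac1\gamma\Big)\log\frac1\epsilon\Big).$$
The first term cannot be improved by a step-size that works on the whole class.

Cycles are an established way to disprove convergence [12]. Periodic orbits are built from frequency data in [13], [14], where the linear system is given and the nonlinearity is designed. Here the algorithm fixes the nonlinearity and we design the network, in the spirit of converse passivity theorems [15]. Our convergence proof combines the energy of [1], [2], a multiscale form of the compactness argument for cutting planes [16], and Datko's passage from summability to exponential decay [17].

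Section II describes the problem and the method. Section III develops the counterexample, Section IV gives the matching convergence result, and Section V concludes.

**Notations and definitions.** Norms are Euclidean for vectors and Frobenius for matrices, and $\|\mathbf x\|_A^2=\langle\mathbf x,A\mathbf x\rangle$. Bold letters stack the agents' vectors as rows. We write $A^\dagger$ for the pseudoinverse, $p^*$ for the conjugate transpose, and $\mathrm i$ for the imaginary unit. The symbol $\lesssim$ hides an absolute constant. Throughout, $M=m+1$.

## II. CONSENSUS OPTIMIZATION AND BUNDLE EXTRA

### A. Consensus optimization

The $n$ agents of a connected undirected graph solve
$$\underset{x_i\in\mathbb R^d}{\text{minimize}}\ \ f(\mathbf x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_n. \tag{1}$$

**Assumption 1.** Each $f_i(x)=\frac12\|P_ix\|^2+\langle b_i,x\rangle$, where $P_i\in\mathbb R^{\eta\times d}$ and $P_i^TP_i\preceq LI$. Problem (1) has an optimal solution.

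**Assumption 2.** The matrix $\tilde W$ is symmetric, its off-diagonal entries vanish outside the edges, $0\prec\tilde W\preceq I$, and $\operatorname{Null}(I-\tilde W)=\operatorname{span}(\mathbf 1)$.

Assumption 1 covers least squares with $\eta$ samples per agent, and it also allows linear $f_i$. Assumption 2 is [1, Assumption 4] under the choice $\tilde W=(I+W)/2$ made there.

Let $\gamma$ and $\mu$ be the smallest nonzero eigenvalues of $I-\tilde W$ and $\frac1n\sum_iP_i^TP_i$. If the respective matrix is zero, set $\gamma=1$ or $\mu=L$. Put $\kappa=L/\mu$.

### B. Bundle EXTRA

Starting from $\mathbf x^0$ and $\mathbf q^0=\frac1\alpha(I-\tilde W)\mathbf x^0$, the method iterates
$$\begin{aligned}
\mathbf x^{k+1}&=\arg\min_{\mathbf x}\ \sum_i\tilde f_i^k(x_i)+\langle\mathbf q^k,\mathbf x\rangle+\tfrac1{2\alpha}\|\mathbf x-\tilde W\mathbf x^k\|^2,\\
\mathbf q^{k+1}&=\mathbf q^k+\tfrac1\alpha(I-\tilde W)\mathbf x^{k+1},
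\end{aligned}\tag{2}$$
with the model
$$\tilde f_i^k(x)=\max_{\max(0,k-m)\le t\le k}\ f_i(x_i^t)+\langle\nabla f_i(x_i^t),x-x_i^t\rangle .$$
The case $m=0$ is EXTRA. Given $m,\eta,L$, we call $\alpha$ *safe* if (2) converges to an optimum for all $n$, $d$, $\mathbf x^0$ and all data satisfying Assumptions 1–2.

For a sequence $(y^k)_{k\ge0}$, the *window* at time $k\ge1$ consists of the $y^t$ with $\max(0,k-M)\le t<k$. We say that $v^k$ obeys the *nearest-point rule* if it lies in the convex hull of the window points nearest to $y^k$. The rule is invariant under translation and scaling. Let $\mathbf P$ apply $P_i$ to the vector of agent $i$, and put $\mathbf y^k=\mathbf P\mathbf x^k$.

**Lemma 1.** Under Assumption 1, a sequence $(\mathbf x^k)$ is generated by (2) if and only if there are $v_i^k$ obeying the nearest-point rule for $(y_i^k)$ such that
$$\begin{aligned}
\mathbf x^1&=(2\tilde W-I)\mathbf x^0-\alpha(\mathbf b+\mathbf P^T\mathbf v^1),\\
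\mathbf x^k&=2\tilde W\mathbf x^{k-1}-\tilde W\mathbf x^{k-2}-\alpha\mathbf P^T(\mathbf v^k-\mathbf v^{k-1}),\qquad k\ge2.
\end{aligned}\tag{3}$$

*Proof.* The cut at $x_i^t$ equals $f_i(x)-\frac12\|P_ix-y_i^t\|^2$ and has slope $b_i+P_i^Ty_i^t$. The cuts active at $x_i^k$ therefore belong to the nearest window points. The unique minimizer in (2) is characterized by
$$\mathbf x^k=\tilde W\mathbf x^{k-1}-\alpha(\mathbf q^{k-1}+\mathbf b+\mathbf P^T\mathbf v^k).\tag{4}$$
The system (3) consists of the first of these equations and their consecutive differences. ∎

## III. COUNTEREXAMPLE DEVELOPMENT

### A. One agent versus a network

For a single agent, each stored cut doubles the stable range.

**Theorem 1.** Let $n=d=1$, $f(x)=Lx^2/2$, and $x^0\ne0$. Then $x^k\to0$ if and only if $\alpha L<2^{m+1}$.

*Proof.* See Appendix A. ∎

Our main result shows that a network can reduce this growth to a linear one.

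**Theorem 2.** There are absolute constants $C$ and $m_0$ with the following property. If $\alpha L\ge C(m+1)$, then (2) fails to converge to an optimum on some instance with $d=\eta=1$ that satisfies Assumptions 1–2. Its mixing matrix may have negative entries. For $m\ge m_0$, the instance can be chosen so that:

- there are $40m+46$ agents, and their average curvature is at least one third of the largest;
- the iterates $(\mathbf x^k)_{k\ge1}$ have period $10m+11$;
- both KKT residuals, $\|\mathbf x^k\|^2_{I-\tilde W}$ and $\|\nabla f(\mathbf x^k)-\nabla f(\mathbf x^\star)\|^2$, are positive constants for $k\ge1$.

An agent that has rested for $M$ iterations holds $M$ copies of one cut, so it reacts to a disturbance as if it had no memory. We send a pulse through about $10M$ agents in cyclic order, so that each has forgotten it before it returns. We first prescribe the pulse and then build, one frequency at a time, a matrix that sustains it.

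### B. Coupling at one frequency

For $\omega\in(0,\pi)$, put
$$\zeta=e^{-\mathrm i\omega},\qquad r=|1-\zeta|^2=2-2\cos\omega,\qquad \beta=2\zeta-\zeta^2=1+r\zeta .$$
Every $F\in\mathbb C$ has a unique representation $F=\rho-a\zeta$ with real coefficients, namely $a=\operatorname{Im}F/\sin\omega$ and $\rho=\operatorname{Re}F+a\cos\omega$. We call $F$ *admissible at* $\omega$ if
$$a+r\rho>1\qquad\text{and}\qquad ra+\rho>r|F|^2.\tag{5}$$

**Lemma 2.** If $F$ is admissible at $\omega$, there are $\xi>0$ and a Hermitian $2\times2$ matrix $S$ with $0\prec S\prec I$ such that
$$(I-\beta S)(1,\xi)^T=(-\zeta/F,\,0)^T .$$

*Proof.* By (5), $F\ne0$. Set $g=-\zeta/F=(a-\rho\zeta)/|F|^2$. Then $g=\sigma-\tau\beta$, where
$$\sigma=\frac{ra+\rho}{r|F|^2}>1,\qquad \tau=\frac{\rho}{r|F|^2}.$$
Let $\xi=\sqrt{\sigma-1}$, $p=(1,\xi)^T$, and $p'=(1-g,\xi)^T/\beta$. We need $Sp=p'$. We have $p^*p'=\tau$ and, since $|\beta-1|=r$,
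$$|\beta|^2(\tau-\|p'\|^2)=\tau r^2+\sigma-\tau-|g|^2=\frac{a+r\rho-1}{|F|^2}>0 .$$
Thus $w=2p'-p$ satisfies $\|w\|<\|p\|$ and $p^*w\in\mathbb R$. Also $w\ne0$, because $\beta$ is not real. A Householder reflection $Q$ therefore maps $p/\|p\|$ to $w/\|w\|$. Take $S=\frac12\big(I+\frac{\|w\|}{\|p\|}Q\big)$. ∎

The front of the pulse will be determined by the polynomial
$$F(\zeta)=\frac{2-\zeta-\zeta^3}{4}+\varepsilon\,(-14+188\zeta-430\zeta^2+357\zeta^3-100\zeta^4).\tag{6}$$

**Lemma 3.** For (6), the quantities $a$, $\rho$, and $|F|^2$ are polynomials in $r$, and $a=1+\varepsilon$ at $r=0$. For all sufficiently small $\varepsilon>0$, the inequalities (5) hold on the closed interval $0\le r\le4$.

*Proof.* Put $E=\varepsilon(200r^2+1)$. Expanding with $r\zeta=-(1-\zeta)^2$ shows that $F=\rho-a\zeta$ for
$$\rho=1-\tfrac r4+\varepsilon(100r^2-43r+2),\qquad a=1+E-r\rho .$$
The first inequality holds because $E>0$. Since $|F|^2=\rho^2+a^2-(2-r)a\rho$,
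$$ra+\rho-r|F|^2=(1+2r)a\rho-E(ra+\rho).$$
At $\varepsilon=0$ this equals $(1+2r)(1-r/2)^2(1-r/4)$, which is positive on $[0,4]$ except at $r=2$ and $r=4$. Its $\varepsilon$-derivatives at these two points are
$$\tfrac12(5\cdot169-801)=22\qquad\text{and}\qquad 9\cdot1430-4\cdot3201=66 .$$
Both are positive, and compactness completes the proof. ∎

Fix such an $\varepsilon\le1/1500$. All nonconstant coefficients of $F$ are then negative, and $F(1)=\varepsilon>0$. Hence $F$ has no zero in the closed unit disc, and
$$\Psi(\zeta)=\frac1{(1-\zeta/2)F(\zeta)}=\sum_{j\ge0}\psi_j\zeta^j$$
has positive, geometrically decaying coefficients with sum $2/\varepsilon$.

### C. The pulse

To bring an agent back to rest, we use a smooth $R:[0,1]\to[0,1.2]$. It is nondecreasing on $[0,0.4]$, nonincreasing on $[0.2,1]$, zero on $[0.9,1]$, and satisfies
$$R(0)=R'(0)=1,\qquad R'(t)-R'(1-t)=1-2t.\tag{7}$$
To obtain it, choose a smooth $R'$ on $[0,\frac12]$ with integral $-3/8$ that

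- equals $1-2t$ on $[0,0.1]$ and lies in $[0,1-2t]$ on $[0.1,0.2]$;
- vanishes on $[0.2,0.4]$;
- is nonpositive on $[0.4,0.5]$ and equals $-\frac12-t$ near $\frac12$.

Extend $R'$ by (7). The extension is smooth, nonpositive on $[\frac12,1]$, and zero on $[0.9,1]$, and it has total integral $-1$, as required.

Let $M$ be large and $T=10M+1$. Let $J$ be the least integer with $2^J\ge4T$, so that $J<M$. Define
$$\Pi=\sum_{j<M}\psi_j,\qquad U_k=\sum_{j<\min(k,M)}\psi_j+\Pi\,\big(R(k/T)-1\big),\qquad s=2^JU_{J+1},$$
for $0\le k\le T$. Then $U_0=U_T=0$. As $M\to\infty$, both $\Pi$ and $U_{J+1}$ tend to $2/\varepsilon$, so
$$s=O(M),\qquad \limsup\,T/s\le\varepsilon/8.\tag{8}$$
The pulse is the $T$-periodic pair of sequences
$$v^k=\frac{U_k}s\quad(0\le k<T),\qquad y^k=\begin{cases}2^{-k},&0\le k\le J,\\ v^{k+1},&J\le k<T.\end{cases}$$
The two formulas for $y^J$ agree by the choice of $s$.

**Lemma 4.** Let $M$ be large and $0\le j<T$. Put $y_j^0=0$ if $j\le J$ and $y_j^0=y^j$ otherwise. Put $y_j^k=y^{j+k}$ for $k\ge1$. Then $v_j^k=v^{j+k}$ obeys the nearest-point rule for $(y_j^k)$ at every $k\ge2$.

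*Proof.* For $J\le k<4M$, the sequence $y^k$ is nondecreasing and lies in $[2^{-J},\frac32 2^{-J}]$. It is nonincreasing for $2M\le k<T$ and zero for $9M\le k<T$. We first check the periodic sequence with full windows.

- For $k=0$, the window contains only zeros, and $v^0=0$.
- For $1\le k\le J$, the nearest points are $0$ and $y^{k-1}=2y^k$. Their convex hull contains $v^k\in[0,2^{-J}]$.
- For $J<k<3M$, the point $v^k=y^{k-1}$ is nearest among all of $0,y^0,\dots,y^{k-1}$. Indeed, each of these is at most $y^{k-1}$ or at least $2\cdot2^{-J}$.
- For $3M\le k<T$, the window followed by $y^k$ is monotone, so $v^k=y^{k-1}$ is nearest.

If $j>J$, each window of $(y_j^k)$ is a final segment of a periodic window and retains the points used above. If $j\le J$ and $2\le k\le M$, the window is $\{0,y^{j+1},\dots,y^{j+k-1}\}$, and the second or third case applies. For $k>M$ it is the periodic window. ∎

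For $\omega_\ell=2\pi\ell/T$ and $\zeta=e^{-\mathrm i\omega_\ell}$, write $\hat y_\ell=\sum_{k=0}^{T-1}y^k\zeta^k$, and define $\hat v_\ell$ in the same way.

**Lemma 5.** For all large $M$ and all $1\le\ell<T/2$, the number
$$F_\ell=\frac{\zeta\,\hat y_\ell}{s(1-\zeta)\hat v_\ell}$$
is well defined and admissible at $\omega_\ell$.

*Proof.* See Appendix B. ∎

### D. Proof of Theorem 2

Theorem 1 handles any bounded range of $m$ after $C$ is enlarged. By (8), it therefore suffices to treat large $M$ and $\alpha L\ge s$.

*Step 1: the periodic orbit.* For $1\le\ell<T/2$, apply Lemma 2 to $F_\ell$ to obtain $S_\ell$ and $p_\ell=(1,\xi_\ell)^T$. Put $S_{-\ell}=\overline{S_\ell}$, $p_{-\ell}=p_\ell$, $S_0=I/2$, and $\phi_\ell=(e^{\mathrm i\omega_\ell j})_{0\le j<T}$. Define
$$S=\frac1T\sum_{|\ell|<T/2}\phi_\ell\phi_\ell^*\otimes S_\ell,\qquad X^k=\frac1T\sum_{0<|\ell|<T/2}\hat y_\ell\,e^{\mathrm i\omega_\ell k}\,\phi_\ell\otimes p_\ell .$$
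The matrix $S$ is real and symmetric with $0\prec S\prec I$, and $X^k$ is real.

Index the coordinates by $(j,1)$ and $(j,2)$. Coordinate $(j,1)$ of $X^k$ is $y^{j+k}-\bar y$, where $\bar y$ is the mean of $y$ over a period. Let $G^k$ have entries $s(v^{j+k}-\bar y)$ at $(j,1)$ and zero at $(j,2)$. Lemma 2 and the definition of $F_\ell$ give, frequency by frequency,
$$X^k=2SX^{k-1}-SX^{k-2}-(G^k-G^{k-1}).\tag{9}$$

*Step 2: entering the orbit.* The algorithm starts with a single cut per agent, so its first step needs separate treatment. One additional agent will correct it.

Let $\Lambda$ be diagonal, with entries $s$ at $(j,1)$ and zero at $(j,2)$. Let $z\in\mathbb R^{2T}$ have entries $y_j^0-\bar y$ at $(j,1)$, and denote its remaining entries by $z''\in\mathbb R^T$. Put
$$e=SX^0-G^1-(S-\Lambda)z .$$
The second entry of $S_\ell p_\ell$ is $\xi_\ell/\beta\ne0$. Thus $(\phi_\ell\otimes p_\ell)^*e$ is a constant plus a nonzero multiple of $\phi_\ell^*z''$. The Fourier coefficients of a real vector can be prescribed freely for $1\le\ell<T/2$, so we choose $z''$ to make all these products vanish. Then $e\perp X^k$ for every $k$.

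For $t>0$, define
$$S'=\begin{pmatrix}S&e/t\\ e^T/t&1/2\end{pmatrix},\qquad \Lambda'=\operatorname{diag}\Big(\Lambda,\ \frac12+\frac{e^Tz}{t^2}\Big).$$
Take $t$ so large that $0\prec S'\prec I$ and $0\preceq\Lambda'\preceq sI$. Put $x^0=(z,t)$ and $x^k=(X^k,0)$ for $k\ge1$. Then
$$(S'-\Lambda')x^0=(SX^0-G^1,\,0),\qquad S'x^k=(SX^k,0)\quad(k\ge1).\tag{10}$$
Give agent $i$ the curvature $P_i^2=\Lambda'_{ii}/\alpha\le L$, and define the linear terms by $\alpha b=(2S'-I-\Lambda')x^0-x^1$.

At $k=1$, the nearest-point rule gives $\alpha\mathbf P^T\mathbf v^1=\Lambda'x^0$. At $k\ge2$, it permits $\alpha\mathbf P^T\mathbf v^k=(G^k,0)$. For the agents $(j,1)$ this is Lemma 4, the agents $(j,2)$ have zero curvature, and the additional agent rests at zero. By (9) and (10), all equations in (3) hold with $S'$ in place of $\tilde W$.

*Step 3: the consensus eigenvector.* Give every agent a twin with the same curvature, the opposite linear term, and the opposite initial point. On the complete graph with $4T+2$ vertices, set
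$$\tilde W=\frac12\begin{pmatrix}Z+S'&Z-S'\\ Z-S'&Z+S'\end{pmatrix},\qquad Z=\frac12\Big(I+\frac{\mathbf 1\mathbf 1^T}{2T+1}\Big).$$
This matrix acts as $Z$ on vectors $(x,x)$ and as $S'$ on vectors $(x,-x)$, so it satisfies Assumption 2. The linear terms sum to zero, and the average curvature is at least $T/(2T+1)\ge1/3$ times the largest. The unique optimum is therefore zero.

By Lemma 1, the algorithm generates $\mathbf x^k=(x^k,-x^k)$. Advancing $k$ shifts $X^k$ cyclically in $j$, and $S$ commutes with this shift. Both residuals are thus constant for $k\ge1$. They are positive because $y$ is not constant and $S\prec I$. ∎

## IV. CONVERGENCE ANALYSIS

We now show that the order in Theorem 2 is attained. With an exact model, $v^k=y^k$ and $\langle v^k,y^k\rangle\ge0$. The next lemma bounds the failure of this inequality over a block of $B$ iterations by a term of order $1/B$.

**Lemma 6.** Let $v^k$ obey the nearest-point rule for a sequence $y^k\in\mathbb R^\eta$, and let $B\ge1$ be an integer with $2B-1\le M$. For $h\ge0$, put
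$$I_h=\{hB+1,\dots,(h+1)B\},\qquad \nu_h=\frac1B\sum_{k\in I_h}\|y^k\|,\qquad \nu_{-1}=\|y^0\|.$$
Then, for $k\in I_h$,
$$\langle v^k,y^k\rangle\ge-\nu_{h-1}\|y^k\|,\qquad \|v^k\|^2\le2\langle v^k,y^k\rangle+2\nu_{h-1}\|y^k\|+\nu_{h-1}^2.\tag{11}$$
Moreover,
$$\sum_{k\in I_h}\langle v^k,y^k\rangle\ge\frac B4\nu_h^2-\frac B8\nu_{h-1}^2-\frac{40\cdot9^\eta}B\sum_{k\in I_h}\|y^k-y^{k-1}\|^2.\tag{12}$$

*Proof.* The window at $k\in I_h$ contains the preceding block, or $y^0$ if $h=0$. Its point $w$ of least norm therefore has $\|w\|\le\nu_{h-1}$. Every nearest point $p$ satisfies
$$2\langle p,y^k\rangle\ge\|p\|^2-\|w\|^2+2\langle w,y^k\rangle .$$
Since $\|p\|\ge\|w\|$, both inequalities in (11) hold for $p$. They hold for $v^k$ by convexity.

Call $k$ *fresh* if the distance from $y^k$ to its window exceeds $\|y^k\|/2$. A fresh index has $\|y^k\|\le2\|y^k-y^{k-1}\|$. Every other index has $\langle v^k,y^k\rangle\ge\|y^k\|^2/2$.

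Fresh points of $I_h$ with norms in $(\delta/2,\delta]$ are more than $\delta/4$ apart. A volume comparison bounds their number by $N=9^\eta$. List the fresh norms as $\delta_1\ge\delta_2\ge\cdots$, padded with zeros. Then $\delta_{j+N}\le\delta_j/2$, so their sum $\Phi$ satisfies
$$\Phi^2\le\Big(2\sum_{j\le N}\delta_j\Big)^2\le4N\sum_j\delta_j^2\le16N\sum_{k\in I_h}\|y^k-y^{k-1}\|^2 .$$

Let $\Sigma$ be the sum of $\|y^k\|^2$ over the other indices of $I_h$. From $B\nu_h\le\sqrt{B\Sigma}+\Phi$ we get $\Sigma/2\ge B\nu_h^2/4-\Phi^2/(2B)$. Consequently,
$$\sum_{k\in I_h}\langle v^k,y^k\rangle\ge\frac\Sigma2-\nu_{h-1}\Phi\ge\frac B4\nu_h^2-\frac B8\nu_{h-1}^2-\frac{5\Phi^2}{2B},$$
which gives (12). ∎

The packing takes place separately in each agent's $\mathbb R^\eta$. This is why neither $d$ nor $n$ enters the next step-size condition.

**Theorem 3.** Suppose that Assumptions 1–2 hold and
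$$\alpha L\le c_\eta(m+1),\qquad c_\eta=9^{-\eta}/2560 .$$
Let $\mathbf x^\star$ be the optimum closest to $\mathbf x^0$, and put
$$B=\Big\lceil\frac{\alpha L}{2c_\eta}\Big\rceil,\qquad K=\frac1{\alpha\mu}+\frac{1+\alpha L}\gamma+B,$$
$$\Delta_0=(1+\alpha LB)\|\mathbf x^0-\mathbf x^\star\|^2+\alpha^2\|\mathbf q^0+\nabla f(\mathbf x^\star)\|^2_{(I-\tilde W)^\dagger}.$$
Then, for an absolute constant $C'$, the iterates of (2) satisfy
$$\|\mathbf x^k-\mathbf x^\star\|^2\le C'\Delta_0\,e^{-k/(C'K)} .$$

*Proof.* See Appendix C. ∎

**Corollary 1.** Fix $\eta$ and consider the class given by Assumptions 1–2.

(a) Every $\alpha\le c_\eta(m+1)/L$ is safe, and no $\alpha\ge C(m+1)/L$ is safe.

(b) Let $\alpha L=c_\eta\min\{m+1,\sqrt{\kappa\gamma}\}$ and $0<\epsilon\le\frac12$. Then $\|\mathbf x^k-\mathbf x^\star\|^2\le\epsilon\Delta_0$ after
$$O\Big(\Big(\frac\kappa{m+1}+\sqrt{\frac\kappa\gamma}+\frac1\gamma\Big)\log\frac1\epsilon\Big)$$
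iterations, where the constant depends only on $\eta$.

(c) If $\kappa\ge2C(m+1)$, then on every network, every safe step-size needs $\Omega\big(\frac\kappa{m+1}\log\frac1\epsilon\big)$ iterations in the worst case to reduce the squared error by a factor $\epsilon$.

*Proof.* Part (a) combines Theorems 2 and 3, and (b) follows by substituting $\alpha$ into $K$. For (c), take $f_i(x)=\mu x^2/2$ and equal initial points. By (a), $\alpha\mu\le C(m+1)/\kappa\le\frac12$. The latest point is always a nearest one, so $\mathbf x^k=(1-\alpha\mu)^k\mathbf x^0$. ∎

**Remark 1.** If $\kappa\gamma\ge1$ and $m+1\ge\sqrt{\kappa\gamma}$, part (b) gives $O(\sqrt{\kappa/\gamma}\log(1/\epsilon))$. This has the form of the communication complexity of accelerated decentralized methods [18], although (2) uses no added momentum and one gradient per round. The constants are not optimized. In particular, $c_\eta$ is too small to account numerically for the experiments in [1].

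## V. CONCLUSION

On convex quadratics of fixed local rank, the safe step-sizes of bundle EXTRA extend to order $(m+1)/L$ and no further, although a single scalar agent tolerates every step-size below $2^{m+1}/L$. The longer steps give a provable speed-up over EXTRA. Two questions remain open. We have not shown that the linear ceiling persists for entrywise nonnegative mixing matrices, and we do not know whether the exponential dependence on $\eta$ is necessary.

## APPENDIX A: PROOF OF THEOREM 1

Put $s=\alpha L$. After rescaling, $x^k=x^{k-1}-sv^k$, where $v^k$ obeys the nearest-point rule for $(x^k)$. Since $x^{k-1}$ is in the window, $|v^k-x^k|\le s|v^k|$. Hence zero is absorbing, and for $x^{k-1}\ne0$,
$$\frac1{1+2s}\le\frac{v^k}{x^{k-1}}\le1.\tag{13}$$
This proves convergence for $s<2$. Let $s\ge2$.

We use the following bisection step. Suppose the window contains $-1$ and some $c>0$, with no point between them. If the current point $x\ge c$ satisfies
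$$x-(c-1)/2\le sc,\tag{14}$$
then the next point is $(c-1)/2$, because the required $v$ lies in $[0,c]$.

*The case $s\ge2^M$.* Suppose the current point $x^t=-1$ is the largest stored point. Up to scaling, this holds at $t=0$. Then $x^{t+1}=s-1$, and bisection gives $x^{t+j}=2^{1-j}s-1\ge1$ for $1\le j\le M$. Now $x^t$ is discarded, and $x^{t+M}$ is the smallest stored point. The pattern repeats with the opposite sign and with its scale multiplied by $2^{1-M}s-1\ge1$. Thus $x^k\not\to0$.

*The case $2\le s<2^M$.* Put $\theta=\max\{\frac12,2^{1-M}s-1\}<1$. Let $x^t\neq0$ have the least modulus so far, and scale it to $-1$. Then $x^{t+1}\in[0,s-1]$. The upper bound is (13), and a negative $x^{t+1}$ would force $v^{t+1}=-1$ and hence $x^{t+1}=s-1>0$.

Suppose that $x^{t+1}>\dots>x^{t+j}>\theta$ and $x^{t+j}+1\le2^{1-j}s$. Then $j<M$, so $-1$ is still stored. Let $c$ be the smallest positive stored point. Either $c\ge1$ or $c=x^{t+j}\in(\frac12,1)$, and (14) holds in both cases. Thus
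$$-\tfrac14\le x^{t+j+1}=\tfrac12(c-1)\le\tfrac12(x^{t+j}-1).$$
By induction, a point of modulus at most $\theta$ appears within $M$ steps, and the intermediate points have modulus at most $s$. The first such point again has the least modulus so far. Repeating the argument gives $x^k\to0$. ∎

## APPENDIX B: PROOF OF LEMMA 5

Define
$$Y_T=\sum_{k=0}^J(2^{-k}-v^{k+1})\zeta^k,\qquad \Psi_T=\sum_{j<M}\psi_j\zeta^j,\qquad \Gamma_T=\sum_{k=0}^{T-1}\Big(R\big(\tfrac{k+1}T\big)-R\big(\tfrac kT\big)\Big)\zeta^k .$$
The definition of the pulse gives $\zeta\hat y_\ell=\hat v_\ell+\zeta Y_T$ and $s(1-\zeta)\hat v_\ell=\zeta(\Psi_T+\Pi\Gamma_T)$. Therefore
$$F_\ell=\frac1{s(1-\zeta)}+\frac{Y_T}{\Psi_T+\Pi\Gamma_T}.\tag{15}$$

Write $\mathcal D[w]=\operatorname{Im}w/\sin\omega$. Then $|\mathcal D[\zeta^k]|\le k$, $\mathcal D[1/(1-\zeta)]=-1/r$, and
$$\mathcal D[w/w']=\frac{\mathcal D[w]\operatorname{Re}w'-\mathcal D[w']\operatorname{Re}w}{|w'|^2}.\tag{16}$$
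In the coefficient norm $\sum_k(1+k)|c_k|$, we have $\Psi_T\to\Psi$ and $Y_T\to Y:=1/(1-\zeta/2)$. The latter uses $0\le v^{k+1}\le2^{-J}$ for $k\le J$. These functions and their images under $\mathcal D$ thus converge uniformly in $\omega$ and remain bounded. Note that $F=Y/\Psi$ and that $\Psi$ has no zero on the unit circle.

Suppose the lemma fails along a sequence of pairs $(T,\ell)$ with $T\to\infty$. Write $a_\ell,\rho_\ell$ for the coefficients of $F_\ell$. After passing to a subsequence, there are two cases.

*Case 1: $\ell$ is constant.* Then $\Gamma_T\to\Gamma=\int_0^1R'(t)e^{-2\pi\mathrm i\ell t}dt$. We have $|\Gamma|\le\int_0^1|R'|\le1.4$, and (7) gives
$$\operatorname{Im}\Gamma=-\frac12\int_0^1(1-2t)\sin(2\pi\ell t)\,dt=-\frac1{2\pi\ell}.$$
The second term of (15) tends to $\varepsilon/(1+\Gamma)$. By (8), $F_\ell$ is eventually well defined and bounded, and
$$\liminf\operatorname{Im}F_\ell\ge\frac\varepsilon{2\pi\ell}\Big(\frac1{2.4^2}-\frac18\Big)>0 .$$
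Since $\omega_\ell\to0$, both $a_\ell$ and $\rho_\ell$ tend to $+\infty$. Hence (5) eventually holds, a contradiction.

*Case 2: $\ell\to\infty$ and $\omega_\ell\to\omega_*\in[0,\pi]$.* The function $R$ is smooth, vanishes near $1$, and has $R'(0)=1$. Two summations by parts give
$$\Gamma_T=\frac1{T(1-\zeta)}+O\Big(\frac1{T^2r}\Big),\qquad \mathcal D[\Gamma_T]=-\frac1{Tr}\Big(1+O\Big(\frac1{T\sin\omega_\ell}\Big)\Big).$$
As $T^2r\ge16\ell^2$, we get $\Gamma_T\to0$. Thus $F_\ell$ is eventually well defined, and $F_\ell-F(\zeta)\to0$. By (16),
$$a_\ell=\mathcal D[F(\zeta)]+o(1)-\frac1{sr}-\frac{\Pi\operatorname{Re}Y_T}{|\Psi_T+\Pi\Gamma_T|^2}\,\mathcal D[\Gamma_T].\tag{17}$$

Suppose $\omega_*>0$. Since $T$ is odd, $T\sin\omega_\ell\ge2$, so the last two terms of (17) tend to zero. The pair $(a_\ell,\rho_\ell)$ converges to the pair of Lemma 3 at $r=2-2\cos\omega_*$, where (5) is strict.

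Suppose $\omega_*=0$. Then $T\sin\omega_\ell\to\infty$, and the last two terms of (17) sum to
$$\frac1{Tr}\Big(\varepsilon-\frac Ts+o(1)\Big),$$
which is eventually positive by (8). Thus $\liminf a_\ell\ge1+\varepsilon$ and $\liminf\rho_\ell>1$, while $r|F_\ell|^2\to0$.

In both situations (5) eventually holds, a contradiction. ∎

## APPENDIX C: PROOF OF THEOREM 3

Translate so that $\mathbf x^\star=0$. Then $\mathbf b=\nabla f(\mathbf x^\star)$ and $\sum_ib_i=0$. Put $H=(I-\tilde W)^{1/2}$, $\mathbf u^k=\alpha H^\dagger(\mathbf q^k+\mathbf b)$, and $\mathbf d^k=\mathbf x^k-\mathbf x^{k-1}$. Equations (2) and (4) become
$$\mathbf u^k-\mathbf u^{k-1}=H\mathbf x^k,\qquad \tilde W\mathbf d^k+H\mathbf u^k+\alpha\mathbf P^T\mathbf v^k=0.\tag{18}$$

By (18) and the choice of $\mathbf x^\star$, the agents' average stays in the range of $\sum_iP_i^TP_i$. Split any $\mathbf z$ in the span of the iterates into its consensus part $\bar{\mathbf z}$ and its remainder $\mathbf z_\perp$. Then $\mu\|\bar{\mathbf z}\|^2\le2\|\mathbf P\mathbf z\|^2+2L\|\mathbf z_\perp\|^2$ and $\gamma\|\mathbf z_\perp\|^2\le\|H\mathbf z\|^2$. Hence
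$$\|\mathbf z\|^2\le\frac2\mu\|\mathbf P\mathbf z\|^2+\frac{3\kappa}\gamma\|H\mathbf z\|^2.\tag{19}$$

*Step 1: descent over blocks.* Define
$$V^k=\|\mathbf x^k\|_{\tilde W}^2+\tfrac14\|H\mathbf x^k\|^2+\|\mathbf u^k\|^2,$$
so that $\frac14\|\mathbf x^k\|^2\le V^k\le\|\mathbf x^k\|^2+\|\mathbf u^k\|^2$. Pairing the second equation of (18) with $2\mathbf x^k$ yields
$$\begin{aligned}
V^{k-1}-V^k&=\|\mathbf d^k\|_{\tilde W}^2+\tfrac34\|H\mathbf x^k\|^2+\tfrac14\|H\mathbf x^{k-1}\|^2+2\alpha\langle\mathbf v^k,\mathbf y^k\rangle\\
&\ge\tfrac18\|\mathbf d^k\|^2+\tfrac12\|H\mathbf x^k\|^2+2\alpha\langle\mathbf v^k,\mathbf y^k\rangle .
\end{aligned}\tag{20}$$
The inequality uses $\|\mathbf d^k\|^2\le\|\mathbf d^k\|^2_{\tilde W}+2\|H\mathbf x^k\|^2+2\|H\mathbf x^{k-1}\|^2$.

Our choice of $B$ gives $2B-1\le M$ and $80\cdot9^\eta\alpha L/B\le\frac1{16}$. Apply Lemma 6 to each agent $i$, with block averages $\nu_{i,h}$, and set
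$$A_h=\alpha B\sum_i\nu_{i,h}^2,\qquad \mathcal L_h=V^{hB}+\tfrac38A_{h-1}.$$
Then $\mathcal L_0\le\Delta_0$. Summing (20) over $I_h$ and using (12) gives
$$\mathcal L_h-\mathcal L_{h+1}\ge\sum_{k\in I_h}\Big(\tfrac1{16}\|\mathbf d^k\|^2+\tfrac12\|H\mathbf x^k\|^2\Big)+\tfrac18(A_{h-1}+A_h).\tag{21}$$
Within a block, (11) and (20) give
$$V^{k'}\le V^k+A_{h-1}+A_h\qquad\text{for }hB\le k\le k'\le(h+1)B.\tag{22}$$

*Step 2: tail sums.* Fix $h$, and write $\mathcal L=\mathcal L_h$ and $[\mathbf z]^2=\sum_{k>hB}\|\mathbf z^k\|^2$. By (21), the quantities $[\mathbf d]^2$, $[H\mathbf x]^2$, and $\sum_{g\ge h-1}A_g$ are all $\lesssim\mathcal L$. By (20), the partial sums of $2\alpha\langle\mathbf v^k,\mathbf y^k\rangle$ over $k>hB$ are at most $\mathcal L$. The second inequality in (11), followed by (18), now yields
$$\alpha[\mathbf v]^2\lesssim\mathcal L,\qquad [\mathbf u]^2\le\frac2\gamma\big([\mathbf d]^2+\alpha^2L[\mathbf v]^2\big)\lesssim K\mathcal L .$$
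Also $\alpha[\mathbf y]^2\le B\sum_{g\ge h}A_g$, so $[\mathbf x]<\infty$ by (19).

To obtain the right bound on $[\mathbf x]$, let $\theta=1-1/K$ and $\mathbf z^k=\sum_{j\ge0}\theta^j\mathbf x^{k+j}$. By (18),
$$H\mathbf z^k=-\mathbf u^{k-1}+\frac1K\sum_{j\ge0}\theta^j\mathbf u^{k+j}.$$
For $k\in I_g$, we also have
$$\|P_iz_i^k\|\le\sum_{j\ge0}B\,\theta^{B\max(j-1,0)}\,\nu_{i,g+j},$$
and these weights sum to at most $3K$ because $B\le K$. Young's convolution inequality, (19), and $\kappa/\gamma\le K^2$ give
$$[H\mathbf z]^2\lesssim K\mathcal L,\qquad \alpha[\mathbf P\mathbf z]^2\lesssim K^2\mathcal L,\qquad [\mathbf z]^2\lesssim K^3\mathcal L .$$

Pair the second equation of (18) with $\mathbf z^k$ and sum by parts, using $\mathbf z^k-\mathbf z^{k+1}=\mathbf x^k-\mathbf z^{k+1}/K$. With all sums over $k>hB$,
$$\sum\|\mathbf x^k\|^2_{\tilde W}=\frac1K\sum\langle\mathbf z^{k+1},\tilde W\mathbf x^k\rangle+\langle\mathbf z^{hB+1},\tilde W\mathbf x^{hB}\rangle-\sum\langle H\mathbf z^k,\mathbf u^k\rangle-\alpha\sum\langle\mathbf P\mathbf z^k,\mathbf v^k\rangle .$$
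Since $\|\mathbf z^{hB+1}\|\le\sqrt K\,[\mathbf x]$, the first two terms are $\lesssim\sqrt{K\mathcal L}\,[\mathbf x]$. The last two are $\lesssim K\mathcal L$. Adding $[H\mathbf x]^2$ gives $[\mathbf x]^2\lesssim\sqrt{K\mathcal L}\,[\mathbf x]+K\mathcal L$, and hence $[\mathbf x]^2\lesssim K\mathcal L$.

*Step 3: linear convergence.* By (22) and Step 2,
$$B\sum_{g\ge h}\mathcal L_{g+1}\le\sum_{k>hB}V^k+2B\sum_{g\ge h}(A_{g-1}+A_g)\lesssim K\mathcal L_h .$$
The sequence $(\mathcal L_h)$ is nonincreasing, so it halves every $O(K/B)$ blocks, that is, every $O(K)$ iterations. Finally, (21) and (22) give $\|\mathbf x^k\|^2\le4V^k\le36\mathcal L_h$ for $k\in I_h$. ∎
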